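\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
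\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\spa}{\mathrm{sp}}

\title{Accelerated Frank-Wolfe under Complementarity Conditions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber (2025) gave two accelerated Frank-Wolfe algorithms, one for polytopes and one based on sparse projections. Both use $O(1/\sqrt{\epsilon})$ gradients, and under a complementarity condition their linear optimization complexity after a burn-in phase does not depend on the ambient dimension. We give a short, self-contained proof of both main theorems of that work, with the same algorithms, parameters and bounds. The outer loop needs only the usual FISTA potential. The inner loops need only one descent inequality. The geometry of the polytope enters through one basic solution of a dual linear program. The proof also shows that a small change of tolerances removes the logarithmic factor from the worst-case bound.
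\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{eq:prob}
\min_{\x\in\mK}f(\x),
\end{align}
where $f$ is a convex function with $\beta$-Lipschitz gradient on a Euclidean space $\E$, and $\mK\subset\E$ has diameter $D>0$ and is a polytope, the spectrahedron, or the unit nuclear norm ball. The set $\mK$ is accessed through a linear optimization oracle (LOO).

To reach accuracy $\epsilon$, the Frank-Wolfe (FW) method \cite{FW,Jaggi} uses $O(\beta D^2/\epsilon)$ gradients and LOO calls. Conditional gradient sliding \cite{LZ} reduces the number of gradients to $O(\sqrt{\beta D^2/\epsilon})$, with the same bound on LOO calls. For strongly convex objectives on polytopes, FW variants converge linearly \cite{GH,LJ,BS}, and under strict complementarity the away-step variant eventually works inside the optimal face \cite{GM,G20}. Garber \cite{G25} joined these two lines of work by solving the subproblems of FISTA \cite{BT} with away-step FW or with sparse projections. His main results, Theorems 3 and 5 of \cite{G25}, show that under a complementarity condition with measure $\delta$, all but the first $O(\beta D/\delta)$ subproblems have a cost governed by the sparsity level of the condition.

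We prove these two results in full, as Theorems \ref{thm:poly} and \ref{thm:sp} below. The only earlier proof we know is that of \cite{G25}. We keep its division into an outer loop, an identification step and an inner loop, and we remove or replace its three long components (see Table \ref{tab}).

First, \cite{G25} bounds the distance between consecutive iterates by a second energy estimate, adapted from Chambolle and Dossal \cite{CD}. This estimate is unnecessary. The potential of \cite{BT} contains a distance term, which \cite{G25} discards. Keeping it places every point relevant to iteration $t$ in one ball of radius $O(D/t)$, and then a single gradient estimate gives identification for both algorithms. That the potential bounds the auxiliary sequence of FISTA is well known, and is used in recent proofs that the iterates of accelerated methods converge \cite{BFN,BM}.

Second, the linear rate of the inner loop in \cite{G25} rests on the mass transfer lemma of Garber and Hazan \cite[Lemma 5.5]{GH}, whose proof has to be reopened to replace the ambient dimension by that of a face. Another known route to such rates passes through the pyramidal width and the facial distance \cite{LJ,PR,CGM}. We prove the required inequality directly, by linear programming duality (Lemma \ref{lem:dual}). The closest earlier argument is that of Beck and Shtern \cite[Lemma 3.1]{BS}, who also use duality but lose a factor equal to the number of active vertices. We take a \emph{basic} dual solution and bound each multiplier separately. This gives the square root of the dimension, which Theorem \ref{thm:poly} requires. The expression of the FW gap through dual multipliers is also recorded in \cite{BP}.

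Third, \cite{G25} bounds the stopping time of the inner loops by importing the duality gap theorem of \cite{Jaggi} and a conversion from primal to dual gaps from \cite{LJ}. We need neither. Until the loop stops, the slope of each step exceeds the tolerance, and with this the usual descent inequality bounds the stopping time directly.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|>{\raggedright\arraybackslash}p{7em}|>{\raggedright\arraybackslash}p{18em}|>{\raggedright\arraybackslash}p{13em}|}
\hline
Component & Proof in \cite{G25} & This paper\\ \hline
Outer loop & potential, weighted sum of errors, and a second energy estimate (Lemmas 4--6) & potential only (Theorem \ref{thm:outer})\\ \hline
Polytope geometry & Lemma 5.5 of \cite{GH} and a refinement of its proof (Lemma 8) & a basic dual solution (Lemma \ref{lem:dual})\\ \hline
Inner stopping time & Theorem 2 of \cite{Jaggi}, a linear rate, and Theorem 2 of \cite{LJ} (Theorems 2, 4) & one descent inequality (Theorem \ref{thm:inner})\\ \hline
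\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Section \ref{sec:prel} fixes notation and lists the textbook facts we use. Section \ref{sec:outer} treats the outer loop and identification. Sections \ref{sec:poly} and \ref{sec:sp} prove the two main theorems.

\section{Notation and Preliminaries}\label{sec:prel}
\subsection{Notation and standard facts}
We write $\norm{\cdot}$ for the Euclidean norm (the Frobenius norm for matrices) and $\Pi_{\mK}$ for the projection onto $\mK$. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in nonincreasing order, and $\log_+s=\max\{1,\log s\}$. The spectrahedron consists of the positive semidefinite $n\times n$ matrices of unit trace. The unit nuclear norm ball consists of the $m\times n$ matrices whose singular values sum to at most 1. The optimal set and value of \eqref{eq:prob} are $\mX^*$ and $f^*$.

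A polytope is described as $\mP=\{\x\in\reals^n:\A_1\x=\bb_1,\ \A_2\x\le\bb_2\}$, where the equations define its affine hull. Its LOO returns vertices. Let $\ba_k$ be the $k$th row of $\A_2$ and let $s_k(\x)=\bb_2(k)-\ip{\ba_k}{\x}$ be its slack. As in \cite{GH,G25}, let $\xi_{\mP}$ be the smallest positive slack at a vertex, let $\psi_{\mP}$ be the largest spectral norm of a matrix formed from linearly independent rows of $\A_2$, and put $\mu_{\mP}=\psi_{\mP}/\xi_{\mP}$ (or $\mu_{\mP}=1$ if $\mP$ is a point). The diameter of $\mP$ is $D_{\mP}$. We abbreviate $\mu=\mu_{\mK}$. For a face $\mF$, any description of this form may be used to define $\mu_{\mF}$.

Besides convexity, first-order optimality and the quadratic upper bound for smooth functions, we use three textbook facts; see \cite[Chapter 7]{Sch} and \cite{HJ}.
\begin{itemize}
\item \emph{LP duality.} If $\bu$ minimizes $\ip{\cdot}{\bc}$ over $\mP$, then $-\bc$ is a nonnegative combination of the rows $\ba_k$ with $s_k(\bu)=0$, plus a vector in the row space of $\A_1$.
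\item \emph{Carath\'eodory's theorem.} A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.
\item \emph{Weyl's inequality.} Adding a matrix $\mathbf{H}$ changes each singular value, and in the symmetric case each eigenvalue, by at most $\norm{\mathbf{H}}$.
\end{itemize}
We also recall the standard bound
\begin{align}\label{eq:grad}
\norm{\nabla f(\x)-\nabla f(\x^*)}^2\le2\beta\,(f(\x)-f^*)\qquad(\x\in\mK,\ \x^*\in\mX^*).
\end{align}
Indeed, $\tilde f=f-\ip{\cdot}{\nabla f(\x^*)}$ is minimized over $\E$ at $\x^*$, a gradient step from $\x$ lowers it by at least $\norm{\nabla\tilde f(\x)}^2/(2\beta)$, and $\tilde f(\x)-\tilde f(\x^*)\le f(\x)-f^*$ by first-order optimality. By \eqref{eq:grad}, the gradient takes a single value $\nabla f^*$ on $\mX^*$.

\subsection{Complementarity and sparsity}
The next two definitions are those of \cite{G25}.

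\begin{definition}[complementarity]\label{def:comp}
For $\delta>0$, the $(r,\delta)$ complementarity condition means the following.
\begin{itemize}
\item Polytope: there is an $r$-dimensional face $\mF\supseteq\mX^*$ such that every vertex $\bv\notin\mF$ satisfies $\ip{\bv-\x^*_{\bv}}{\nabla f^*}\ge\delta\norm{\bv-\x^*_{\bv}}$ for some $\x^*_{\bv}\in\mX^*$.
\item Spectrahedron: $\lambda_{n-r}(\nabla f^*)-\lambda_n(\nabla f^*)\ge\delta$.
\item Nuclear norm ball: $\sigma_1(\nabla f^*)-\sigma_{r+1}(\nabla f^*)\ge\delta$.
\end{itemize}
\end{definition}

\begin{definition}[sparse projection]
The sparsity $\spa(\x)$ of $\x\in\mK$ is the dimension of the smallest face containing $\x$ if $\mK$ is a polytope, and the rank of $\x$ in the matrix cases. For $\hat r$ in the range of $\spa$, the sparse projection $\widehat\Pi^{\hat r}_{\mK}[\y]$ is a point nearest to $\y$ in $\{\x\in\mK:\spa(\x)\le\hat r\}$.
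\end{definition}

\section{Approximated FISTA and Two Key Lemmas}\label{sec:outer}
Fix a horizon $T$, let $\ell=1+\log T$, and for $1\le t\le T$ put
\begin{align*}
\lambda_t=\frac{t+4}{5},\qquad\tau_t=\frac{D^2}{t\ell},\qquad\nu_t=\frac{\beta\tau_t}{\lambda_t^2}.
\end{align*}
These are the parameters of \cite{G25} (with $a=5$ and $D_0=D$ in its notation). Note that $\sum_{t\le T}\tau_t\le D^2$.

\begin{definition}[AFISTA \cite{G25}]
Start from $\x_0=\y_0\in\mK$. At iteration $t$ define
\begin{align*}
\phi_t(\x)&=\ip{\x-\y_{t-1}}{\nabla f(\y_{t-1})}+\tfrac{\beta}{2}\norm{\x-\y_{t-1}}^2,\\
M_t(\w)&=(1-\lambda_t^{-1})\x_{t-1}+\lambda_t^{-1}\w,\\
\omega_t(\x)&=\max\nolimits_{\bu\in\mK}\ip{\x-M_t(\bu)}{\nabla\phi_t(\x)}.
\end{align*}
Choose any $\x_t\in\mK$ with $\omega_t(\x_t)\le\nu_t$. If $t<T$, set $\y_t=\x_t+\frac{\lambda_t-1}{\lambda_{t+1}}(\x_t-\x_{t-1})$.
\end{definition}

The affine map $M_t$ divides distances by $\lambda_t$ and maps $\mK$ into itself. Hence the exact step
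\[
\x_t^*=\arg\min\nolimits_{\x\in\mK}\phi_t(\x)=\Pi_{\mK}[\y_{t-1}-\beta^{-1}\nabla f(\y_{t-1})]
\]
satisfies $\omega_t(\x_t^*)\le0$, and is always an admissible choice of $\x_t$.

The inner loops work with $Q_t=(\lambda_t^2/\beta)\,\phi_t\circ M_t$, a quadratic whose Hessian is the identity. Since $\nabla Q_t(\w)=(\lambda_t/\beta)\nabla\phi_t(M_t(\w))$,
\begin{align}\label{eq:slide}
\max\nolimits_{\bu\in\mK}\ip{\w-\bu}{\nabla Q_t(\w)}\le\tau_t\quad\Longleftrightarrow\quad\omega_t(M_t(\w))\le\nu_t.
\end{align}
The function $\Phi_t$ of \cite{G25} equals $(\beta/\lambda_t^2)Q_t$ plus a constant, so running the inner loops on $(Q_t,\tau_t)$ or on $(\Phi_t,\nu_t)$ produces the same iterates.

Let $\z_0=\x_0$ and $\z_t=\x_{t-1}+\lambda_t(\x_t-\x_{t-1})$. As $\z_t-\x_t=(\lambda_t-1)(\x_t-\x_{t-1})$, the updates read
\begin{align}\label{eq:z}
\x_t=M_t(\z_t),\qquad\y_{t-1}=M_t(\z_{t-1}).
\end{align}
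Fix $\x^*\in\mX^*$ and write $h_t=f(\x_t)-f^*$. The following is the potential argument of \cite{BT}, with an error term as in \cite{LZ,G25}.

\begin{theorem}\label{thm:outer}
After any $t\in\{1,\dots,T\}$ iterations of AFISTA,
\[
E_t:=\frac{2\lambda_t^2}{\beta}h_t+\norm{\z_t-\x^*}^2\le3D^2.
\]
\end{theorem}
\begin{proof}
Let $\bp=M_t(\x^*)$. By smoothness, the exact expansion of $\phi_t$ at $\x_t$, and then convexity together with $\omega_t(\x_t)\le\nu_t$,
\begin{align*}
f(\x_t)&\le f(\y_{t-1})+\phi_t(\x_t)\\
&=f(\y_{t-1})+\phi_t(\bp)+\ip{\x_t-\bp}{\nabla\phi_t(\x_t)}-\tfrac\beta2\norm{\x_t-\bp}^2\\
&\le f(\bp)+\tfrac\beta2\norm{\y_{t-1}-\bp}^2+\nu_t-\tfrac\beta2\norm{\x_t-\bp}^2.
\end{align*}
Convexity also gives $f(\bp)-f^*\le(1-\lambda_t^{-1})h_{t-1}$. Subtract $f^*$, multiply by $2\lambda_t^2/\beta$ and use \eqref{eq:z}:
\[
E_t\le\tfrac2\beta(\lambda_t^2-\lambda_t)h_{t-1}+\norm{\z_{t-1}-\x^*}^2+2\tau_t.
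\]
Since $\lambda_1=1$, we get $E_1\le D^2+2\tau_1$. For $t\ge2$ we have $\lambda_t^2-\lambda_t\le(\lambda_t-\frac15)^2=\lambda_{t-1}^2$, so $E_t\le E_{t-1}+2\tau_t$. Summing proves the claim.
\end{proof}

\subsection{Two key lemmas: stability and identification}
The first lemma isolates the perturbation argument in Lemmas 2 and 3 of \cite{G25}. It concerns linear functions only.

\begin{lemma}\label{lem:stable}
Assume the $(r,\delta)$ complementarity condition, and let $\bc\in\E$ satisfy $\norm{\bc-\nabla f^*}<\delta/2$. Every minimizer $\bu$ of $\ip{\cdot}{\bc}$ over $\mK$ has $\spa(\bu)\le r$. In the polytope case, $\bu\in\mF$.
\end{lemma}
\begin{proof}
\emph{Polytope.} A vertex $\bv\notin\mF$ has $\ip{\bv-\x^*_{\bv}}{\bc}\ge\frac\delta2\norm{\bv-\x^*_{\bv}}>0$, so it is not a minimizer. Since $\bu$ is a convex combination of minimizing vertices, $\bu\in\mF$.

\emph{Spectrahedron.} The minimum is $\lambda_n(\bc)$, so the positive semidefinite matrices $\bu$ and $\bc-\lambda_n(\bc)\mathbf{I}$ are orthogonal. The range of the first therefore lies in the kernel of the second. This kernel has dimension at most $r$, because $\lambda_{n-r}(\bc)>\lambda_n(\bc)$ by Weyl's inequality.

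\emph{Nuclear norm ball.} The minimum is $-\sigma_1(\bc)$. Take a singular value decomposition $\bu=\sum_j\theta_j\bp_j\bq_j^\top$ with $\theta_j>0$ and $\sum_j\theta_j\le1$. The equality $\sum_j\theta_j\bp_j^\top\bc\,\bq_j=-\sigma_1(\bc)$ forces $\norm{\bc\,\bq_j}=\sigma_1(\bc)$ for all $j$. So the orthonormal vectors $\bq_j$ lie in the top eigenspace of $\bc^\top\bc$. This space has dimension at most $r$, because $\sigma_1(\bc)>\sigma_{r+1}(\bc)$ by Weyl's inequality.
\end{proof}

\begin{lemma}\label{lem:ident}
Assume the $(r,\delta)$ complementarity condition, and consider an iteration $t\ge T_0:=100\beta D/\delta$ of AFISTA. Then $\spa(\x_t^*)\le r$. In the polytope case, for every $\w\in\mK$, all minimizers of $\ip{\cdot}{\nabla Q_t(\w)}$ over $\mK$ lie in $\mF$.
\end{lemma}
\begin{proof}
The ball $\mB$ of radius $2D$ around $\x^*$ contains $\mK$, and by Theorem \ref{thm:outer} it contains $\z_{t-1}$ and $\z_t$. By \eqref{eq:z}, the ball $M_t(\mB)$, whose diameter is $4D/\lambda_t$, contains $M_t(\mK)$, $\y_{t-1}$ and $\x_t$. It also contains $\x_t^*$, because $\x_t^*$ is an admissible choice of $\x_t$ and $M_t$ does not depend on that choice. For every $\x\in M_t(\mB)$, smoothness, \eqref{eq:grad} and Theorem \ref{thm:outer} give
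\begin{align*}
\norm{\nabla\phi_t(\x)-\nabla f^*}&\le\norm{\nabla f(\x_t)-\nabla f^*}+\beta\norm{\y_{t-1}-\x_t}+\beta\norm{\x-\y_{t-1}}\\
&\le(\sqrt3+4+4)\frac{\beta D}{\lambda_t}<\frac{50\beta D}{t}\le\frac\delta2.
\end{align*}
So Lemma \ref{lem:stable} applies to $\bc=\nabla\phi_t(\x)$. For the first claim take $\x=\x_t^*$, which minimizes $\ip{\cdot}{\nabla\phi_t(\x_t^*)}$ over $\mK$. For the second take $\x=M_t(\w)$, for which $\bc$ is a positive multiple of $\nabla Q_t(\w)$.
\end{proof}

\section{The LOO-based Algorithm for Polytopes}\label{sec:poly}
Algorithm \ref{alg:afw} is the away-step FW method \cite{GM,LJ}. It stores $\w_i$ as a convex combination, with positive weights, of a set $S_i$ of vertices, starting from $S_1=\{\w_1\}$. A FW step multiplies all weights by $1-\gamma_i$ and adds $\gamma_i$ to the weight of $\bu_i$. An away step multiplies them by $1+\gamma_i$ and subtracts $\gamma_i$ from the weight of $\bv_i$. An away step with $\gamma_i=\gamma_{\max}$ removes $\bv_i$ and is called a \emph{drop step}. If $S_i$ is a singleton then $\bv_i=\w_i$, so only a FW step can be taken.

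\begin{algorithm}[ht]
\caption{Away-step FW on a polytope $\mP$}\label{alg:afw}
\begin{algorithmic}[1]
\STATE input: objective $Q$, tolerance $\tau>0$, vertex $\w_1$
\FOR{$i=1,2,\dots$}
\STATE $\bc_i\gets\nabla Q(\w_i)$; call the LOO to get $\bu_i\in\arg\min_{\bu\in\mP}\ip{\bu}{\bc_i}$
\STATE \textbf{if} $\ip{\w_i-\bu_i}{\bc_i}\le\tau$ \textbf{then return} $\w_i$
\STATE choose $\bv_i\in\arg\max_{\bv\in S_i}\ip{\bv}{\bc_i}$ and let $\rho$ be its weight
\IF{$\ip{\w_i-\bu_i}{\bc_i}>\ip{\bv_i-\w_i}{\bc_i}$}
\STATE $\bd_i\gets\bu_i-\w_i$, $\gamma_{\max}\gets1$ \COMMENT{FW step}
\ELSE
\STATE $\bd_i\gets\w_i-\bv_i$, $\gamma_{\max}\gets\rho/(1-\rho)$ \COMMENT{away step}
\ENDIF
\STATE $\w_{i+1}\gets\w_i+\gamma_i\bd_i$, where $\gamma_i$ minimizes $Q(\w_i+\gamma\bd_i)$ over $[0,\gamma_{\max}]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \emph{plain FW} we mean the same loop with a FW step taken every time. It stores no vertices, and runs on any compact convex set $\mP$ from any $\w_1\in\mP$.

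The next lemma is the only place where the constant $\mu_{\mP}$ enters.

\begin{lemma}\label{lem:dual}
Let $\mP$ be a polytope of positive dimension, and let $\w$ be a convex combination of a set $S$ of its vertices. Let $\bu$ minimize $\ip{\cdot}{\bc}$ over $\mP$, and put $G=\max_{\bv\in S}\ip{\bv-\bu}{\bc}$. Then
\[
\ip{\w-\y}{\bc}\le G\,\mu_{\mP}\sqrt{\dim\mP}\,\norm{\w-\y}\qquad\text{for all }\y\in\mP.
\]
\end{lemma}
\begin{proof}
Project the representation of $-\bc$ given by LP duality onto $\ker\A_1$, a space of dimension $\dim\mP$, and apply Carath\'eodory's theorem there. This gives at most $\dim\mP$ linearly independent rows $(\ba_k)_{k\in I}$, all tight at $\bu$, and multipliers $\pi_k\ge0$ such that $\bc+\sum_{k\in I}\pi_k\ba_k$ is orthogonal to $\ker\A_1$. Hence
\[
\ip{\x-\bu}{\bc}=\sum\nolimits_{k\in I}\pi_ks_k(\x)\qquad\text{for all }\x\in\mP,
\]
and every term of the sum is nonnegative.

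Let $J=\{k\in I:s_k(\w)>0\}$. For $k\in J$, some $\bv\in S$ has $s_k(\bv)>0$, and so $\pi_k\xi_{\mP}\le\pi_ks_k(\bv)\le\ip{\bv-\bu}{\bc}\le G$. For $k\in I\setminus J$ we have $s_k(\w)-s_k(\y)\le0$. Therefore, by Cauchy-Schwarz in the last step,
\begin{align*}
\ip{\w-\y}{\bc}=\sum_{k\in I}\pi_k\big(s_k(\w)-s_k(\y)\big)&\le\frac{G}{\xi_{\mP}}\sum_{k\in J}|\ip{\ba_k}{\w-\y}|\\
&\le\frac{G}{\xi_{\mP}}\sqrt{\dim\mP}\;\psi_{\mP}\norm{\w-\y}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:inner}
Let $Q$ be a quadratic whose Hessian is the identity. Both plain FW and Algorithm \ref{alg:afw} stop after at most $3+16D_{\mP}^2/\tau$ LOO calls. Algorithm \ref{alg:afw} also stops after at most $5+16\kappa\log_+(D_{\mP}^2/\tau)$ calls, where $\kappa=\mu_{\mP}^2D_{\mP}^2\dim\mP$.
\end{theorem}
\begin{proof}
We may assume that a step is taken, so $D_{\mP}>0$. Call step $i$ \emph{good} if $i\ge2$ and it is not a drop step. Consider any finite initial part of the run, and let $N$ be its number of good steps. Only a FW step can add a vertex to $S_i$, and each drop step removes one, so there are at most $N+1$ drop steps. This part therefore makes at most $2N+3$ LOO calls, and it suffices to bound $N$.

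Let $\w^*$ minimize $Q$ over $\mP$. Put $g_i=Q(\w_i)-Q(\w^*)$, which is nonincreasing, and let $q_i=-\ip{\bd_i}{\bc_i}$ be the slope of step $i$. By the choice of direction, convexity and the failed stopping test,
\begin{align}\label{eq:slope}
q_i\ge\ip{\w_i-\bu_i}{\bc_i}\ge\max\{g_i,\tau\}.
\end{align}
In a FW step, $\gamma_i$ is optimal over $[0,1]$. In an away step with $\gamma_i<\gamma_{\max}$, it is optimal over $[0,\infty)$ by convexity. So every step that is not a drop step satisfies
\[
0\le g_{i+1}\le g_i-\gamma q_i+\tfrac12\gamma^2D_{\mP}^2\qquad\text{for all }\gamma\in[0,1].
\]
Take $\gamma=1$. For step 1, which is a FW step, this and \eqref{eq:slope} give $g_2\le D_{\mP}^2/2$. For a good step it then gives $q_i\le D_{\mP}^2$. We may thus take $\gamma=q_i/D_{\mP}^2$, and obtain
\begin{align}\label{eq:descent}
g_i-g_{i+1}\ge\frac{q_i^2}{2D_{\mP}^2}\qquad\text{for every good step }i.
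\end{align}

\emph{First bound.} By \eqref{eq:slope}, $g_{i+1}+\tau\le g_i+\tau\le2q_i$. So in a good step,
\[
\frac1{g_{i+1}+\tau}-\frac1{g_i+\tau}\ge\frac{g_i-g_{i+1}}{4q_i^2}\ge\frac1{8D_{\mP}^2}.
\]
The sequence $1/(g_i+\tau)$ is nondecreasing and stays in $(0,1/\tau]$. Hence $N\le8D_{\mP}^2/\tau$.

\emph{Second bound.} Algorithm \ref{alg:afw} takes the larger of two slopes whose sum is $\ip{\bv_i-\bu_i}{\bc_i}$, so Lemma \ref{lem:dual} applies with $G\le2q_i$. Write $R=\norm{\w_i-\w^*}$. Expanding $Q$ at $\w_i$, and maximizing over $R$ in the last step,
\[
g_i=\ip{\w_i-\w^*}{\bc_i}-\tfrac12R^2\le2q_i\mu_{\mP}\sqrt{\dim\mP}\,R-\tfrac12R^2\le2q_i^2\mu_{\mP}^2\dim\mP.
\]
By \eqref{eq:descent}, every good step has $g_{i+1}\le(1-\frac1{4\kappa})g_i\le e^{-1/(4\kappa)}g_i$. If $N\ge1$ and $i$ is the $N$th good step, then \eqref{eq:slope} and \eqref{eq:descent} give
\[
\frac{\tau^2}{2D_{\mP}^2}\le g_i\le e^{-(N-1)/(4\kappa)}\,\frac{D_{\mP}^2}{2}.
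\]
Hence $N\le1+8\kappa\log_+(D_{\mP}^2/\tau)$.
\end{proof}

The first algorithm of \cite{G25} computes $\x_t$ as follows. One LOO call gives a vertex $\w_1$ minimizing $\ip{\cdot}{\nabla Q_t(\x_{t-1})}$ over $\mK$. Algorithm \ref{alg:afw} is run on $\mK$ with input $(Q_t,\tau_t,\w_1)$, and its output $\w$ defines $\x_t=M_t(\w)$.

From now on $T=\lceil7\sqrt{\beta D^2/\epsilon}\,\rceil$. We state the bounds for $\epsilon\le\beta D^2/2$, where $T=O(\sqrt{\beta D^2/\epsilon})$ and $\ell=O(\log(\beta D^2/\epsilon))$. For larger $\epsilon$ we have $T\le10$, and the same proofs give accuracy $\epsilon$ with $O(1)$ oracle calls. All implied constants are universal.

\begin{theorem}[Theorem 3 of \cite{G25}]\label{thm:poly}
Let $\mK$ be a polytope. AFISTA with the above rule for $\x_t$ attains $f(\x_T)-f^*\le\epsilon$ with $T$ gradient evaluations and
\begin{align}\label{eq:poly1}
O\left(\min\left\{\frac{\beta D^2}{\epsilon},\ \sqrt{\frac{\beta D^2}{\epsilon}}\max\{1,\mu^2D^2n\}\right\}\log\frac{\beta D^2}{\epsilon}\right)
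\end{align}
LOO calls. For every $(r,\delta)$ complementarity condition that holds, with face $\mF$, the number of LOO calls is also
\begin{align}\label{eq:poly2}
&O\left(\min\left\{\Big(\frac{\beta D}{\delta}\Big)^2,\ \frac{\beta D}{\delta}\max\{1,\mu^2D^2n\}\right\}\log\frac{\beta D^2}{\epsilon}\right)\nonumber\\
&\quad+O\left(\sqrt{\frac{\beta D^2}{\epsilon}}\max\{1,\mu_{\mF}^2D_{\mF}^2\dim\mF\}\log\frac{\beta D^2}{\epsilon}\right).
\end{align}
\end{theorem}
\begin{proof}
We have $D^2/\tau_t=t\ell$ and $\log_+(t\ell)\le2\ell$. By Theorem \ref{thm:inner} with $\mP=\mK$, iteration $t$ ends after
\begin{align}\label{eq:cost}
O\big(\ell\min\{t,\ \max\{1,\mu^2D^2n\}\}\big)
\end{align}
LOO calls. Summing over $t\le T$ gives \eqref{eq:poly1}. Each $\x_t$ is admissible by \eqref{eq:slide}, so Theorem \ref{thm:outer} gives $h_T\le3\beta D^2/(2\lambda_T^2)\le38\beta D^2/T^2\le\epsilon$.

Now assume complementarity. Summing \eqref{eq:cost} over $t<T_0$ gives the first term of \eqref{eq:poly2}. For $t\ge T_0$, Lemma \ref{lem:ident} shows that $\w_1$ and every $\bu_i$ lie in $\mF$. They are then vertices of $\mF$, and $\bu_i$ minimizes $\ip{\cdot}{\bc_i}$ over $\mF$. So the inner run is also a run of Algorithm \ref{alg:afw} on the polytope $\mF$. By Theorem \ref{thm:inner} with $\mP=\mF$, and since $D_{\mF}\le D$, it makes $O(\ell\max\{1,\mu_{\mF}^2D_{\mF}^2\dim\mF\})$ calls. There are at most $T$ such iterations, which gives the second term.
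\end{proof}

\section{The Sparse Projection-based Algorithm}\label{sec:sp}
The second algorithm of \cite{G25} takes a sparsity parameter $\hat r$. At iteration $t$ it computes $\hat\x=\widehat\Pi_{\mK}^{\hat r}[\y_{t-1}-\beta^{-1}\nabla f(\y_{t-1})]$ and evaluates $\omega_t(\hat\x)$ with one LOO call. If $\omega_t(\hat\x)\le\nu_t$, it sets $\x_t=\hat\x$. Otherwise it runs plain FW on $\mK$ with input $(Q_t,\tau_t,\hat\x)$, and the output $\w$ defines $\x_t=M_t(\w)$.

\begin{theorem}[Theorem 5 of \cite{G25}]\label{thm:sp}
Let $\mK$ be a polytope, the spectrahedron or the unit nuclear norm ball. AFISTA with this rule for $\x_t$ attains $f(\x_T)-f^*\le\epsilon$ with $T$ gradient evaluations, $T$ sparse projections and $O\big(\frac{\beta D^2}{\epsilon}\log\frac{\beta D^2}{\epsilon}\big)$ LOO calls. For every $(r,\delta)$ complementarity condition that holds with $r\le\hat r$, the number of LOO calls is also
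\begin{align*}
O\left(\Big(\frac{\beta D}{\delta}\Big)^2\log\frac{\beta D^2}{\epsilon}+\sqrt{\frac{\beta D^2}{\epsilon}}\right),
\end{align*}
and in every iteration $t\ge100\beta D/\delta$ the sparse projection equals the exact projection $\x_t^*$ and plain FW is not run.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:inner}, iteration $t$ makes $O(t\ell)$ LOO calls, for a total of $O(T^2\ell)$. Each $\x_t$ is admissible, by the test or by \eqref{eq:slide}, so $h_T\le\epsilon$ as before.

Under complementarity, Lemma \ref{lem:ident} gives $\spa(\x_t^*)\le\hat r$ for $t\ge T_0$. Since $\x_t^*$ is the unique nearest point in all of $\mK$, it follows that $\hat\x=\x_t^*$. Then $\omega_t(\hat\x)\le0$, and the iteration ends after one LOO call. The total is $O(T_0^2\ell+T)$.
\end{proof}

\begin{remark}[removing the logarithm from the worst case]
The worst-case bound $O\big(\frac{\beta D^2}{\epsilon}\log\frac{\beta D^2}{\epsilon}\big)$ exceeds that of \cite{LZ} by a logarithmic factor, and the introduction of \cite{G25} asks whether this factor can be removed. It can, by changing the tolerances to
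\[
\tau_t=\frac{D^2}{2}\Big(\frac1{t\ell}+\frac1T\Big),\qquad\nu_t=\frac{\beta\tau_t}{\lambda_t^2}.
\]
This averages the choice of \cite{G25} with a fixed-horizon choice of the kind used in \cite{LZ}. We still have $\sum_{t\le T}\tau_t\le D^2$, which is all that Section \ref{sec:outer} uses, and now $D^2/\tau_t\le2\min\{t\ell,T\}$. So Theorems \ref{thm:poly} and \ref{thm:sp} remain true. In addition, Theorem \ref{thm:inner} bounds the cost of every iteration by $O(T)$, so both algorithms make $O(T^2)=O(\beta D^2/\epsilon)$ LOO calls.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BM} H.~H. Bauschke and W.~M. Moursi. Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone. arXiv:2601.15398, 2026.
\bibitem{BS} A.~Beck and S.~Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Mathematical Programming}, 164:1--27, 2017. arXiv:1504.05002.
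\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.
\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.
\bibitem{CGM} G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari, and S.~Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.
\bibitem{BP} G.~Braun and S.~Pokutta. Dual prices for Frank-Wolfe algorithms. arXiv:2101.02087, 2021.
\bibitem{CD} A.~Chambolle and C.~Dossal. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{Journal of Optimization Theory and Applications}, 166(3):968--982, 2015.
\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.
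\bibitem{G20} D.~Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. In \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{G25} D.~Garber. Accelerated Frank-Wolfe algorithms: Complementarity conditions and sparsity. arXiv:2511.02821, 2025.
\bibitem{GH} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization}, 26(3):1493--1528, 2016.
\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming}, 35:110--119, 1986.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{International Conference on Machine Learning}, 2013.
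\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM Journal on Optimization}, 26(2):1379--1409, 2016.
\bibitem{PR} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Mathematics of Operations Research}, 44(1):1--18, 2019.
\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\end{document}
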